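\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{E}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\qv}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\title{It\^o Embeddings of Large Overnight Realized GARCH Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

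\begin{document}
\maketitle

\begin{abstract}
This paper determines which high-dimensional realized GARCH models with orthogonally invariant innovations can be generated by a continuous It\^o process, up to a vanishing error in the open-to-close returns.
The volatility recursion is arbitrary, and so is the centered, square-integrable conditional law of the overnight return.
Under a uniform integrability condition, only one restriction survives as the number $p$ of assets grows: the standardized return $z$ and volatility matrix $W$ must satisfy $t z^\top(I+tW)^{-1}z\le\log\det(I+tW)$ up to $o(p)$, for positive and admissible negative $t$.
The smallest embedding error is asymptotically the normalized distance to the set defined by these inequalities, and we construct a process whose error exceeds this distance by $O(p^{-1/2}\log p)$ at most.
The construction rests on a converse to Weyl's monotonicity theorem for matrices with a marked vector.
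For independent Gaussian and Wishart innovations, the error vanishes if and only if the limiting ratio of the dimension to the degrees of freedom is at most $0.760\ldots$.
\end{abstract}

\noindent\textbf{Keywords:} GARCH-It\^o model, high dimensionality, operator monotone function, overnight return, self-normalized martingale, Skorokhod embedding

\noindent\textbf{JEL classification:} C32, C55, C58

\section{Introduction}

Volatility matrices are modeled in two ways.
Discrete-time models prescribe the conditional law of daily data.
They began with returns alone, as in the BEKK model \citep{EK95}, and now often describe returns and realized measures jointly.
Examples are the realized GARCH model \citep{HHS12}, the multivariate HEAVY models \citep{NSS12,OJLD18}, and the realized Wishart-GARCH model \citep{GHJK19}.
High-frequency analysis instead takes the log prices to be an It\^o process and estimates its integrated volatility matrix.
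A forecaster who feeds such estimates into a discrete-time model relies on both descriptions at once, so it matters whether they are compatible.
Diffusion limits \citep{N90} do not settle this, since they let the length of the day tend to zero; see also \citet{W02}.

GARCH-It\^o models were developed to supply this compatibility.
Following \citet{KW16}, they have been constructed with realized measures \citep{S21}, factors \citep{KF19}, overnight returns \citep{KSW23}, and networks \citep{S26}.
The factor overnight GARCH-It\^o (FOGI) model of \citet{KOSW22} places a multivariate GARCH recursion, driven by open-to-close volatility matrices and close-to-open returns, inside an It\^o process for a large number of assets.
Each of these papers designs a particular instantaneous volatility process and derives the recursion for its conditional expected integrated volatility.
This leaves the reverse question open: given a discrete-time model for returns and large volatility matrices, is there any It\^o process that generates it?

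If only returns, or only volatility matrices, are prescribed, classical constructions apply \citep{B83,KT98}.
The difficulty is that the return and the integrated volatility matrix of one trading session are the terminal value and the quadratic covariation of the same martingale.
For one asset, prescribing both is a Skorokhod problem for space-time Brownian motion, to which the theorem of \citet{R71} applies.
For several assets the clock is a matrix whose increments can depend on the path and need not commute, and we know of no explicit criterion.

In this paper, we show that the problem has an explicit solution in high dimension.
For a positive semidefinite $p$-by-$p$ matrix $W$, let $\KK(W)$ be the set of vectors $y$ with
\begin{equation}\label{intro}
t\,y^\top(I+tW)^{-1}y\le\log\det(I+tW)\qquad\text{whenever } 1+t\|W\|_2>0 .
\end{equation}
A continuous martingale whose quadratic covariation $W$ has bounded norm ends within $o(\sqrt p)$ of $\KK(W)$ with high probability.
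Conversely, every pair $(y,W)$ with $y\in\KK(W)$ is reached by a martingale, up to a random rotation of the pair and an error of order $\|W\|_2^{1/2}\log p$ in $y$.
For realized GARCH models with orthogonally invariant and uniformly integrable innovations, these results give the asymptotic value of the smallest embedding error, and hence a necessary and sufficient condition for it to vanish.
The condition involves neither the volatility recursion nor the overnight law.
For the Gaussian--Wishart innovation, which has no exact embedding in any dimension, it yields a sharp threshold for the degrees of freedom.

For $t>0$, \eqref{intro} is the leading term of the self-normalized inequality \citep{PLS09,APS11}.
Lower bounds for self-normalized martingales and adaptive regression are studied by \citet{KDLMW21}, \citet{WWR23}, and \citet{CQRZ26}; they concern the size of a single statistic.
Our contribution is the converse statement that these inequalities, together with those for negative $t$, describe all attainable pairs.
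Two earlier ideas are related to its proof.
First, moving a martingale orthogonally to a gradient keeps one function of it under control \citep{LR21}, and \citet{CQRZ26} use this for the self-normalized norm.
We do it for many values of $t$ at once.
Second, \citet{A03} proved that resolvent inequalities between two vectors characterize the existence of a map between them that contracts two Hilbert norms.
We need an orthogonal map and two prescribed spectra, and we prove such a result by a different argument.

Section \ref{sec-model} defines the models and their embeddings.
Section \ref{sec-proc} solves the problem for one trading session.
Section \ref{sec-large} gives the main theorem and the Wishart threshold, and Section \ref{sec-conc} concludes.
All proofs are in the Appendix.

\section{Overnight realized GARCH models}\label{sec-model}

We write $|x|$ for the Euclidean norm and $\|A\|_2$ for the spectral norm.
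A real symmetric matrix $A$ has eigenvalues $\lambda_1(A)\ge\cdots\ge\lambda_p(A)$, and $A\preceq B$ means that $B-A$ is positive semidefinite.
The quadratic covariation matrix of $M$ is $\qv M$.
The letter $C$ without a subscript denotes an absolute constant.
On day $n$, the market is open during $[n-1,n-1+\tau]$, where $0<\tau<1$.
The data of that day are $Y_n=(x_n,\Gamma_n,r_n)$: the centered open-to-close return, the open-to-close volatility matrix, and the centered close-to-open return.
The variable $Y_0$ is an initial state.

\begin{definition}\label{def-model}
An overnight realized GARCH model with innovation $(z,W)$, where $z\in\RR^p$ and $W\succeq0$, is a sequence $(Y_n)$ such that
\begin{equation}\label{model}
x_n=H_n^{1/2}z_n,\qquad \Gamma_n=H_n^{1/2}W_nH_n^{1/2}.
\end{equation}
Here $H_n$ is a positive definite Borel function of $Y_0,\ldots,Y_{n-1}$, and $(z_n,W_n)$ is independent of these variables and distributed as $(z,W)$.
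Given $Y_0,\ldots,Y_{n-1},x_n,\Gamma_n$, the return $r_n$ has mean zero and a finite covariance matrix.
\end{definition}

With the usual normalization $\E W=I$, the matrix $H_n$ is the conditional expected open-to-close volatility.
It may follow a BEKK or score-driven recursion.
It may also be a low-rank plus sparse matrix whose factor part responds to $\Gamma_{n-1}$ and $r_{n-1}r_{n-1}^\top$, as in the FOGI recursion.
Its eigenvalues are unrestricted, and $z$ and $W$ may be dependent.

\begin{definition}\label{def-emb}
An It\^o embedding of the model consists of a filtered probability space, a copy of $(Y_n)$ with each $Y_n$ measurable with respect to $\FF_n$, and a process $X(s)=\int_0^s\sigma_u^\top d\bB_u$, where $\bB$ is a Brownian motion, such that
\[
\int_{n-1}^{n-1+\tau}\sigma_s^\top\sigma_s\,ds=\Gamma_n,\qquad X(n)-X(n-1+\tau)=r_n\qquad\text{a.s. for all } n\ge1 .
\]
With $\hat x_n=X(n-1+\tau)-X(n-1)$, its error on day $n$ is
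\[
e_n=\big\{p^{-1}\E|H_n^{-1/2}(\hat x_n-x_n)|^2\big\}^{1/2}.
\]
The embedding error $\EE_p$ of the model is the infimum of $\sup_n e_n$ over all It\^o embeddings.
\end{definition}

Thus the volatility matrices and overnight returns must be reproduced exactly, and $e_n$ measures the remaining discrepancy.
We cannot in general require $e_n=0$.
Suppose that $z\sim N(0,I)$ is independent of a nonconstant $W$ with mean $I$.
By Jensen's inequality,
\begin{equation}\label{jensen}
\E\exp(w^\top z-w^\top Ww/2)>1\qquad\text{for some } w\in\RR^p .
\end{equation}
For the terminal value and quadratic covariation of a continuous local martingale started at zero, this expectation is at most one.

The embedding error will be expressed through the following quantities.

\begin{definition}\label{def-K}
For $x\in\RR^p$, $W\succeq0$, and real $t$ with $1+t\|W\|_2>0$, let
\[
\Psi_t(x,W)=\log\det(I+tW)-t\,x^\top(I+tW)^{-1}x .
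\]
Let $\KK(W)$ be the set of $y$ such that $\Psi_t(y,W)\ge0$ for all these $t$, and let
\[
d(x,W)=\min_{y\in\KK(W)}|x-y| .
\]
\end{definition}

Differentiation at $t=0$ shows that $|y|^2=\Tr W$ on $\KK(W)$, so this set is compact.
It is not empty: since $\log(1+v)\ge v/(1+v)$ for $v>-1$, it contains the vector with coordinates $\lambda_j(W)^{1/2}$ in an eigenbasis of $W$.
Also, $\KK(cOWO^\top)=c^{1/2}O\KK(W)$ for $c>0$ and orthogonal $O$.

\begin{remark}
By the theorem of \citet{L34}, every continuous operator monotone function on $[0,1]$ is a constant plus a nonnegative mixture of the functions $\kappa\lambda/(1-\lambda+\kappa\lambda)$, $\kappa>0$.
It follows from \eqref{Kchar} below that $y\in\KK(W)$ if and only if
\[
y^\top f(W)y\ge\sum_{j=1}^p\int_0^{\lambda_j(W)}f(\lambda)\,d\lambda
\]
for every continuous operator monotone $f$ on $[0,\|W\|_2]$.
The proofs do not use this form.
\end{remark}

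\section{Embedding procedure}\label{sec-proc}

This section treats one trading session, rescaled to $[0,1]$.
All martingales start at zero.

\subsection{Restrictions on returns and volatility matrices}

\begin{thm}\label{thm-nec}
Let $M$ be a continuous local martingale in $\RR^p$.
\begin{itemize}
\item[(a)] For every $t\in\RR$ and $a>0$,
\[
\Pr\big\{\Psi_t(M_1,\qv M_1)\le-2a,\ 1+t\|\qv M_1\|_2>0\big\}\le e^{-a}.
\]
\item[(b)] For every $\epsilon>0$, there are positive constants $C_\epsilon$ and $c_\epsilon$, depending only on $\epsilon$, such that for all $L>0$,
\[
\Pr\big\{d(M_1,\qv M_1)^2>\epsilon Lp,\ \|\qv M_1\|_2\le L\big\}\le C_\epsilon e^{-c_\epsilon p}.
\]
\end{itemize}
\end{thm}

For $t>0$, part (a) is the known self-normalized bound.
Part (b) converts approximate inequalities at finitely many $t$ into closeness to a vector that satisfies all of them exactly.

\subsection{Ordering of volatility matrices with a fixed return}

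A martingale can increase its quadratic covariation by a matrix of small trace while hardly moving.
Such an increase can nevertheless change the position of the return relative to the eigenvectors completely.
The next theorem describes exactly which changes are possible.
Let $N_A(T)$ be the number of eigenvalues of $A$ that exceed $T$.

\begin{thm}\label{thm-mat}
Let $A$ and $B$ be real symmetric $p$-by-$p$ matrices, and let $x,y\in\RR^p$ satisfy $|x|=|y|$.
The following statements are equivalent.
\begin{itemize}
\item[(a)] There is an orthogonal matrix $O$ with $Oy=x$ and $A\preceq OBO^\top$.
\item[(b)] $\lambda_j(A+\theta xx^\top)\le\lambda_j(B+\theta yy^\top)$ for all $j$ and all $\theta\in\RR$.
\item[(c)] For all but finitely many $T\in\RR$, either $N_A(T)<N_B(T)$, or
\[
N_A(T)=N_B(T)\quad\text{and}\quad x^\top(TI-A)^{-1}x\le y^\top(TI-B)^{-1}y .
\]
\end{itemize}
\end{thm}

Condition (c) says that one spare eigenvalue at the top of the spectrum of $B$ removes every restriction inside the spectrum.
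This is why only the values of $t$ in Definition \ref{def-K}, for which $-1/t$ lies outside $[0,\|W\|_2]$, play a role.

\subsection{Construction of the price process}

\begin{thm}\label{thm-suf}
Let $p\ge1$, $W\succeq0$, and $y\in\KK(W)$.
On the filtration of a $p$-dimensional Brownian motion, there are a martingale $M_s=\int_0^s\sigma_u^\top d\bB_u$, with $\sigma$ bounded and continuous, and a random orthogonal matrix $O$ such that
\[
\qv M_1=OWO^\top\ \text{ a.s.}\qquad\text{and}\qquad \E|M_1-Oy|^2\le C\|W\|_2\log^2(2p).
\]
\end{thm}

The error is to be compared with $|y|^2=\Tr W$, which is typically of order $p$.
The construction has two stages.
The first spends almost all of the volatility $W$, but avoids $O(\log^2p)$ directions that depend on the current return.
This keeps all the inequalities \eqref{intro} close to equality.
The second stage uses Theorem \ref{thm-mat} to place the remaining volatility.

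Theorems \ref{thm-nec} and \ref{thm-suf} give the worst case, over all volatility processes with a given integrated spectrum, of statistics such as the regularized in-sample squared Sharpe ratio.

\begin{cor}\label{cor-quad}
Fix $L>0$.
As $p\to\infty$, uniformly over $0\preceq W\preceq LI$ and functions $f$ with $|f|\le1$,
\[
\sup_M\E\big[M_1^\top f(\qv M_1)M_1\big]=\max_{y\in\KK(W)}y^\top f(W)y+o(p).
\]
The supremum is over continuous martingales such that $\qv M_1$ has the same eigenvalues as $W$, with multiplicities, almost surely.
\end{cor}

\section{Large volatility matrix embedding}\label{sec-large}

\subsection{The embedding error}

Consider a sequence of models indexed by $p\to\infty$, and put
\[
\Delta_p=\big\{p^{-1}\E\,d(z,W)^2\big\}^{1/2}.
\]

\begin{assumption}\label{ass}
~
\begin{itemize}
\item[(a)] The variables $\|W\|_2$ and $|z|^2/p$ are uniformly integrable over $p$.
\item[(b)] For every orthogonal $O$, the pair $(Oz,OWO^\top)$ has the same law as $(z,W)$.
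\end{itemize}
\end{assumption}

\begin{remark}
Assumption \ref{ass}(a) concerns standardized quantities, so it allows pervasive factors in $H_n$.
Assumption \ref{ass}(b) says that the model \eqref{model} does not depend on which square root of $H_n$ is chosen.
It holds when a Gaussian or multivariate Student vector is paired with an independent Wishart or matrix-$F$ matrix.
It cannot simply be dropped.
If $W=I$ and $z=\pm(\sqrt p,0,\ldots,0)^\top$, then $\Delta_p=0$, but the first coordinate of $H_n^{-1/2}\hat x_n$ has variance one, so $e_n\ge1-p^{-1/2}$.
The innovation of the FOGI process itself, whose idiosyncratic volatility is constant, is not invariant.
\end{remark}

The following theorem is our main result.

\begin{thm}\label{thm-main}
Consider overnight realized GARCH models that satisfy Assumption \ref{ass}(a).
\begin{itemize}
\item[(a)] There is a sequence $\epsilon_p\to0$, depending only on the innovation laws, such that every It\^o embedding has $e_n\ge\Delta_p-\epsilon_p$ for every $n$.
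\item[(b)] Under Assumption \ref{ass}(b), there is an It\^o embedding such that, for every $n$,
\[
e_n\le\Delta_p+C\,(\E\|W\|_2)^{1/2}\,\frac{\log(2p)}{\sqrt p}.
\]
For this embedding and every $\FF_{n-1}$-measurable portfolio $w$,
\begin{equation}\label{portfolio}
\E\big[(w^\top\hat x_n-w^\top x_n)^2\,\big|\,\FF_{n-1}\big]=e_n^2\,w^\top H_nw .
\end{equation}
\item[(c)] Under Assumption \ref{ass}(b), we have $\EE_p-\Delta_p\to0$. Moreover, $\EE_p\to0$ if and only if, for every $t\in\RR$ and $\eta>0$,
\begin{equation}\label{crit}
\Pr\big\{\Psi_t(z,W)<-\eta p,\ 1+t\|W\|_2\ge\eta\big\}\to0 .
\end{equation}
\end{itemize}
\end{thm}

\begin{remark}
When \eqref{crit} holds, one It\^o process reproduces the volatility matrices and overnight returns exactly over an infinite horizon.
By \eqref{portfolio}, it also reproduces the open-to-close return of each portfolio with a vanishing relative error.
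Its instantaneous volatility is continuous within each trading session.
It is singular at some times and need not be continuous at the close or the open.
\end{remark}

\begin{remark}
The criterion has a trading interpretation.
By \eqref{ito} below, $V_s=\exp\{-\Psi_t(M_s,\qv M_s)/2\}$ is the wealth of a trader who starts with one unit and holds $tV_s(I+t\qv M_s)^{-1}M_s$ in the assets $M$.
This is a regularized mean-variance rule, which follows the day's return when $t>0$ and trades against it when $t<0$.
A model that violates \eqref{crit} asserts that one such rule multiplies wealth by $e^{\eta p/2}$ in one session, with a probability that does not tend to zero.
Under Assumption \ref{ass}, there is no other obstruction.
\end{remark}

\begin{remark}
Condition \eqref{crit} remains necessary under a weaker notion of embedding.
Suppose that $\|\qv M_1-W\|_2$ and $|M_1-z|^2/p$ tend to zero in probability.
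Then $\Psi_t(M_1,\qv M_1)-\Psi_t(z,W)=o_p(p)$ on $\{1+t\|W\|_2\ge\eta\}$, and Theorem \ref{thm-nec}(a) gives \eqref{crit}.
Hence a model that violates \eqref{crit} is not rescued by small relative errors in $\Gamma_n$, or by a drift whose standardized integral has norm $o_p(\sqrt p)$.
\end{remark}

\subsection{Realized Wishart-GARCH models}

We apply the criterion to the innovation law of \citet{GHJK19}.
As in Definition \ref{def-emb}, the return and the matrix refer to the same session, and the matrix is read as the integrated volatility.
For $1/2<a<1$, put $c(a)=1-a+a^2$ and
\[
\Lambda(a)=\log c(a)-\Big(2+\frac1{c(a)}\Big)\log(1-a)-\frac{a(2-a)}{c(a)(1-a)} .
\]

\begin{thm}\label{thm-wish}
The function $\Lambda$ has a unique zero $a_*$ in $(1/2,1)$, and $c_*=c(a_*)=0.760\ldots$.
Let $z\sim N(0,I_p)$, and let $\nu W$ be an independent Wishart matrix with identity scale and an integer number $\nu$ of degrees of freedom.
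Suppose that $p/\nu\to c\in(0,\infty)$.
Then, for any recursion and overnight law in Definition \ref{def-model},
\[
\EE_p\to0\quad\text{if } c\le c_*,\qquad\qquad \liminf_{p\to\infty}\EE_p>0\quad\text{if } c>c_* .
\]
\end{thm}

\begin{remark}
By \eqref{jensen}, no embedding of this model has zero error.
The Wishart matrix is nonsingular as soon as $\nu\ge p$, whereas asymptotic compatibility with a continuous price process requires about $1.315\,p$ degrees of freedom.
\end{remark}

\section{Conclusion}\label{sec-conc}

We have characterized the large overnight realized GARCH models that admit an It\^o embedding with vanishing error, among those with orthogonally invariant and uniformly integrable innovations.
The volatility dynamics and the overnight law can be chosen freely.
Continuous time restricts only the joint law of the return and the volatility matrix of one session, and the restriction is a one-parameter family of log-determinant inequalities.
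We have not characterized exact embeddings in a fixed dimension or embeddings of non-invariant innovations.
It also remains to determine what further restrictions arise when the instantaneous volatility must vary slowly.

\appendix
\section{Proofs}

For $\kappa>0$ and $0\le\lambda\le1$, let
\[
g_\kappa(\lambda)=\frac{\kappa\lambda}{1-\lambda+\kappa\lambda}.
\]
This function is nondecreasing in $\kappa$ and in $\lambda$, with $g_\kappa(0)=0$ and $g_\kappa(1)=1$.
For $0\preceq W\preceq I$, define
\[
a_\kappa(W)=\sum_{j=1}^p\int_0^{\lambda_j(W)}g_\kappa(\lambda)\,d\lambda,\qquad b_\kappa(x,W)=x^\top g_\kappa(W)x .
\]
With $t=\kappa-1$, we have
\begin{equation}\label{resolvent}
\frac{t}{1+t\lambda}=t-\frac{t^2}{\kappa}\,g_\kappa(\lambda),
\end{equation}
and therefore
\begin{equation}\label{psig}
\Psi_t(x,W)=t\,(\Tr W-|x|^2)+\frac{t^2}{\kappa}\,\{b_\kappa(x,W)-a_\kappa(W)\}.
\end{equation}
In particular, when $\|W\|_2=1$,
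\begin{equation}\label{Kchar}
y\in\KK(W)\iff |y|^2=\Tr W\ \text{ and }\ b_\kappa(y,W)\ge a_\kappa(W)\ \text{ for all }\kappa>0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm-nec}}

\begin{lemma}\label{lem-stab}
For every $\epsilon>0$, there are a finite set $\TT\subset\RR$ and $\eta>0$ with the following property in every dimension $p$.
If $0\preceq W\preceq I$, and $\Psi_t(x,W)\ge-\eta p$ for all $t\in\TT$ with $1+t\|W\|_2\ge\eta$, then $d(x,W)^2\le\epsilon p$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem-stab}]
Suppose that the claim fails for some $\epsilon$.
Take finite sets $\TT_j$ increasing to the rationals and $\eta_j=1/j$.
We obtain pairs $(x_j,W_j)$ in dimensions $p_j$ that satisfy the hypothesis for $(\TT_j,\eta_j)$ and have $d(x_j,W_j)^2>\epsilon p_j$.

\emph{Step 1: passage to a limit.}
In an eigenbasis of $W_j$, define the measures
\[
\alpha_j(d\lambda)=p_j^{-1}\sum_i\one\{0\le\lambda\le\lambda_i(W_j)\}\,d\lambda,\qquad
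\beta_j=p_j^{-1}\sum_i x_{j,i}^2\,\delta_{\lambda_i(W_j)} .
\]
Then $p_j^{-1}\Psi_t(x_j,W_j)=\int t(1+t\lambda)^{-1}d(\alpha_j-\beta_j)$.
The inequality at $t=1$ bounds the mass of $\beta_j$.
Along a subsequence, $\|W_j\|_2\to\ell$, and $\alpha_j$ and $\beta_j$ converge weakly to measures $\alpha$ and $\beta$ on $[0,\ell]$.
The measure $\alpha$ has a density bounded by one, and
\[
\int\frac{t}{1+t\lambda}\,d(\alpha-\beta)\ge0\qquad\text{whenever } 1+t\ell>0 .
\]
Letting $t\to0$ from both sides shows that $\alpha$ and $\beta$ have the same mass.
This mass is positive, because $d(x,W)^2\le2|x|^2+2\Tr W$.
Hence $\ell>0$.

Divide $W_j$ by $\|W_j\|_2$ and $x_j$ by $\|W_j\|_2^{1/2}$, which does not decrease $d$.
Then multiply $x_j$ by a factor tending to one so that $|x_j|^2=\Tr W_j$, which changes $d$ by $o(p_j^{1/2})$.
We now have $\|W_j\|_2=1$ and $\liminf_j d(x_j,W_j)^2/p_j\ge\epsilon$.
Redefine the measures for these pairs and normalize them to be probability measures.

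Put $h_\kappa=1-g_\kappa$, $\bar a_j(\kappa)=\int h_\kappa\,d\alpha_j$, and $\bar b_j(\kappa)=\int h_\kappa\,d\beta_j$.
These functions of $\kappa$ are nonincreasing and take values in $[0,1]$.
By \eqref{resolvent}, their pointwise limits satisfy $\bar b\le\bar a$.
Since $\alpha_j$ and $\alpha$ have densities, $\bar a_j$ and $\bar a$ decrease continuously from one to zero.
Comparing the functions at the points where $\bar a=i/N$, $0<i<N$, and using monotonicity gives $\limsup_j\sup_\kappa(\bar b_j-\bar a_j)\le1/N$.
As $N$ is arbitrary,
\begin{equation}\label{unif}
\limsup_j\,\sup_{\kappa>0}\{\bar b_j(\kappa)-\bar a_j(\kappa)\}\le0 .
\end{equation}

\emph{Step 2: correction of the vector.}
Fix $0<\gamma<\min(1,\epsilon/2)$, and take $j$ so large that the supremum in \eqref{unif} is at most $\gamma^3/16$.
Form $\beta'$ by moving the lowest mass $\gamma$ of $\beta_j$ to the point one.
Let $q$ be such that the moved mass came from $[0,q]$ and the remaining mass lies in $[q,1]$.
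Put $\bar b'(\kappa)=\int h_\kappa\,d\beta'$.
Since $h_\kappa$ is decreasing and $h_\kappa(1)=0$, we have $\bar b'(\kappa)\le h_\kappa(q)$ and $\bar b_j(\kappa)\ge\bar b'(\kappa)+\gamma h_\kappa(q)$.
Thus
\begin{equation}\label{move}
\bar b'(\kappa)\le\frac{\bar b_j(\kappa)}{1+\gamma},\qquad h_\kappa(q)\le\frac{\bar b_j(\kappa)}{\gamma}.
\end{equation}

Choose $\kappa_0$ with $\bar a_j(\kappa_0)=\gamma^2/8$.
For $\kappa\le\kappa_0$, we have $\bar b_j(\kappa)\le(1+\gamma/2)\bar a_j(\kappa)$.
Hence \eqref{move} gives
\[
\bar b'(\kappa)\le(1-\gamma/4)\,\bar a_j(\kappa)\quad\text{for }\kappa\le\kappa_0,\qquad\qquad g_{\kappa_0}(q)\ge1-\gamma/4 .
\]
In particular, $q>0$.
For $\kappa\ge\kappa_0$, use the identity $\kappa h_\kappa(\lambda)=g_\kappa(\lambda)(1-\lambda)/\lambda$.
It shows that $\kappa h_\kappa$ is nondecreasing in $\kappa$, and that $\kappa h_\kappa\le\kappa_0h_{\kappa_0}/(1-\gamma/4)$ on $[q,1]$.
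Consequently,
\[
\kappa\,\bar b'(\kappa)\le\frac{\kappa_0\,\bar b'(\kappa_0)}{1-\gamma/4}\le\kappa_0\,\bar a_j(\kappa_0)\le\kappa\,\bar a_j(\kappa).
\]

We have shown that $\bar b'\le\bar a_j$ everywhere.
Since one is an eigenvalue of $W_j$, the measure $\beta'$ corresponds to a vector $y$ obtained by moving squared coordinates of $x_j$ and keeping their signs.
By \eqref{Kchar}, $y\in\KK(W_j)$, and
\[
|x_j-y|^2\le\sum_i|x_{j,i}^2-y_i^2|\le2\gamma\Tr W_j\le2\gamma p_j .
\]
This holds for all large $j$ and contradicts $\liminf_j d(x_j,W_j)^2/p_j\ge\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-nec}]
Write $Q_s=\qv M_s$.
As long as $1+t\|Q_s\|_2>0$, put $R_s=(I+tQ_s)^{-1}$ and $Z_s^t=\int_0^sM_u^\top R_u\,dM_u$.
It\^o's formula gives
\begin{align*}
d(M^\top RM)&=2\,dZ^t+\Tr(R\,dQ)-t\,M^\top R\,dQ\,RM,\\
d\log\det(I+tQ)&=t\Tr(R\,dQ).
\end{align*}
Hence
\begin{equation}\label{ito}
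\Psi_t(M_s,Q_s)=t^2\qv{Z^t}_s-2tZ_s^t,\qquad |M_s|^2-\Tr Q_s=2Z_s^0 .
\end{equation}
Thus $\exp(-\Psi_t/2)$, stopped when $1+t\|Q_s\|_2$ falls to $1/j$, is a positive local martingale that starts at one.
Since $\|Q_s\|_2$ is nondecreasing, it is not stopped on $\{1+t\|Q_1\|_2>1/j\}$ when $j\ge2$.
Markov's inequality and $j\to\infty$ prove (a).

For (b), scaling reduces the claim to $L=1$.
Lemma \ref{lem-stab}, part (a), and a union bound over $\TT$ give the bound $|\TT|e^{-\eta p/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-mat}}

\begin{proof}[Proof of Theorem \ref{thm-mat}]
Write $A_\theta=A+\theta xx^\top$ and $B_\theta=B+\theta yy^\top$.
Statement (a) gives $A_\theta\preceq OB_\theta O^\top$, so it implies (b).

\emph{Equivalence of (b) and (c).}
Let $T$ be outside the spectra of $A$ and $B$.
Put $m_A(T)=x^\top(TI-A)^{-1}x$ and $m_B(T)=y^\top(TI-B)^{-1}y$.
For $\theta\ne0$, count the positive eigenvalues of
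\[
\begin{pmatrix}A-TI&x\\x^\top&-1/\theta\end{pmatrix}
\]
through each of its two Schur complements.
This gives
\begin{equation}\label{inertia}
N_{A_\theta}(T)+\one\{\theta<0\}=N_A(T)+\one\{m_A(T)>1/\theta\},
\end{equation}
and the same identity holds for $B$.
By \eqref{inertia}, the inequality $N_{A_\theta}(T)\le N_{B_\theta}(T)$ holds for all real $\theta$ exactly when the alternative in (c) holds at $T$.
Statement (b) is this inequality for all $\theta$ and $T$.
The counting functions are right-continuous in $T$, so finitely many values of $T$ may be omitted.

\emph{(b) implies (a).}
We use induction on $p$.
If $p=1$, take $O=\pm1$.
If $x=y=0$, match the ordered eigenvectors of $A$ and $B$.
Otherwise, rescale the vectors and rotate the two pairs separately, so that $x=y=(1,0,\ldots,0)^\top$ and
\[
A=\begin{pmatrix}\alpha_1&a^\top\\a&\diag(\alpha_2,\ldots,\alpha_p)\end{pmatrix},\qquad
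B=\begin{pmatrix}\beta_1&b^\top\\b&\diag(\beta_2,\ldots,\beta_p)\end{pmatrix}.
\]
Here $a=(a_2,\ldots,a_p)^\top$, $b=(b_2,\ldots,b_p)^\top$, and both diagonal blocks are in nonincreasing order.

Statement (b) survives if we add $2\epsilon I$ to $B$ and then perturb each matrix by at most $\epsilon$ in norm.
Statement (a) passes to limits, because the orthogonal group is compact.
We may therefore assume that
\[
\alpha_2>\cdots>\alpha_p,\quad \beta_2>\cdots>\beta_p,\quad a_ib_i\ne0,\quad a_i^2\ne b_i^2,\quad |a|\ne|b| .
\]
The eigenvalues of $A_\theta$ are then the $p$ simple roots of
\[
T-\alpha_1-\theta=\sum_{i\ge2}\frac{a_i^2}{T-\alpha_i},
\]
so they are smooth in $\theta$.
As $|\theta|\to\infty$, they equal
\[
\alpha_1+\theta+|a|^2/\theta+O(\theta^{-2})\qquad\text{and}\qquad \alpha_i-a_i^2/\theta+O(\theta^{-2}),\quad i\ge2 .
\]
The corresponding expansions hold for $B_\theta$, with the roots in the same order.

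Consider the gaps $\lambda_j(B_\theta)-\lambda_j(A_\theta)$, $1\le j\le p$.
For large $|\theta|$, they form the list
\[
\beta_i-\alpha_i+c_i/\theta+O(\theta^{-2}),\qquad 1\le i\le p,
\]
where $c_1=|b|^2-|a|^2$ and $c_i=a_i^2-b_i^2$ for $i\ge2$.
The smallest gap tends to $\min_i(\beta_i-\alpha_i)$ at both ends of the real line.
Since every $c_i$ is nonzero, the smallest gap is strictly below this limit near one of the ends.
Hence the infimum $\gamma$ of all the gaps is attained, at some index $j$ and some finite $\theta_0$.
By (b), $\gamma\ge0$.

Let $u$ and $v$ be unit eigenvectors for the $j$th eigenvalues of $A_{\theta_0}$ and $B_{\theta_0}$.
The derivative of the $j$th gap at $\theta_0$ is $(v^\top y)^2-(u^\top x)^2$, and it vanishes.
Choose the signs so that $u^\top x=v^\top y=\zeta$.
The matrices $A^*=A_{\theta_0}+\gamma I$ and $B^*=B_{\theta_0}$, with the vectors $x$ and $y$, satisfy (b) and hence (c).
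Moreover, $A^*u=T_0u$ and $B^*v=T_0v$ for the same $T_0$.

Restrict $A^*$ to $u^\perp$ and $B^*$ to $v^\perp$, and mark the vectors $x-\zeta u$ and $y-\zeta v$, which have equal norms.
This subtracts $\one\{T_0>T\}$ from both counting functions and $\zeta^2/(T-T_0)$ from both resolvent forms.
The restricted pairs therefore satisfy (c).
By induction, there is an isometry from $v^\perp$ onto $u^\perp$ with the properties in (a).
Extend it by $Ov=u$.
Then $Oy=x$ and $A^*\preceq OB^*O^\top$.
Subtracting $\theta_0xx^\top$ gives $A+\gamma I\preceq OBO^\top$, which proves (a).
\end{proof}

\subsection{Proofs of Theorem \ref{thm-suf} and Corollary \ref{cor-quad}}

\begin{proof}[Proof of Theorem \ref{thm-suf}]
The case $W=0$ is trivial.
By scaling and rotation, assume that $W=\diag(1,\lambda_2,\ldots,\lambda_p)$ with $\|W\|_2=1$.
Put $D=\diag(0,\lambda_2,\ldots,\lambda_p)$, and let $u_1$ be the first coordinate vector.
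Let $J=\lceil\log_2(2p)\rceil$ and
\[
\kappa_i=2^{(i+1/2)/J},\qquad i=-2J^2-1,\ldots,2J^2 .
\]
No $\kappa_i$ equals one, and the extreme points satisfy $\kappa_{\min}\le p^{-2}$ and $\kappa_{\max}\ge p^2$.
Let $\TT$ consist of zero and the numbers $\kappa_i-1$.
It has $k=4J^2+3$ elements.

\emph{Step 1: the first stage.}
For a vector $x$ and $0\preceq Q\preceq I$, let $V(x,Q)$ be the $p$-by-$k$ matrix with columns $D^{1/2}(I+tQ)^{-1}x$, $t\in\TT$.
For $\delta>0$, put
\[
\Pi(x,Q)=\delta\,\{\delta I+V(x,Q)V(x,Q)^\top\}^{-1}.
\]
The singular value decomposition of $V$ shows that
\begin{equation}\label{Pi}
0\preceq\Pi\preceq I,\qquad \operatorname{rank}(I-\Pi^2)\le k,\qquad \|\Pi V\|_2^2\le\delta/4 .
\end{equation}
On $[0,1]$, solve
\[
dM_s=D^{1/2}\Pi(M_s,Q_s)\,d\bB_s,\qquad dQ_s=D^{1/2}\Pi(M_s,Q_s)^2D^{1/2}\,ds,
\]
starting from zero.
The coefficients are bounded and smooth for $Q$ in a neighborhood of $\{0\preceq Q\preceq I\}$, and $0\preceq Q_s\preceq sD$.
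Hence there is a unique strong solution, and $Q_s=\qv M_s$.
From now on, write $\xi=M_1$ and $Q=Q_1$.
By \eqref{Pi},
\begin{equation}\label{stage1}
Q\preceq D,\qquad \Tr(W-Q)\le k+1,\qquad Qu_1=0,\qquad u_1^\top\xi=0 .
\end{equation}
Also, the martingales in \eqref{ito} satisfy $\qv{Z^t}_1\le\delta/4$ for $t\in\TT$.
Put $G(\kappa)=b_\kappa(\xi,Q)-a_\kappa(Q)$.
By \eqref{ito} and \eqref{psig}, for $\delta\le1$,
\begin{equation}\label{small}
\E\big||\xi|^2-\Tr Q\big|+\sum_i\E|G(\kappa_i)|\le C_p\,\delta^{1/2},
\end{equation}
where $C_p$ denotes a constant that depends only on $p$.

\emph{Step 2: extension from the grid to all $\kappa$.}
On the half-plane $\operatorname{Re}\kappa>0$, the function $g_\kappa(\lambda)$ is analytic in $\kappa$ and has modulus at most one.
So $G$ is analytic there and is bounded by $|\xi|^2+\Tr Q$.
Fix bounded analytic functions $\phi_i$ on this half-plane with $\phi_i(\kappa_l)=\one\{i=l\}$, for instance multiples of finite Blaschke products.
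The function $G_0=G-\sum_iG(\kappa_i)\phi_i$ vanishes on the grid.
The Schwarz lemma, applied once for each zero, gives
\[
|G_0(\kappa)|\le\sup|G_0|\,\prod_i\Big|\frac{\kappa-\kappa_i}{\kappa+\kappa_i}\Big| .
\]
If $\kappa\in[\kappa_{\min},\kappa_{\max}]$, at least $J$ grid points lie in $[\kappa/2,2\kappa]$.
The product is then at most $3^{-J}\le1/(2p)$, and so
\[
|G(\kappa)|\le\frac{|\xi|^2+\Tr Q}{2p}+C_p\sum_i|G(\kappa_i)| .
\]
Define
\[
\rho=\big||\xi|^2-\Tr Q\big|+\max_{\kappa_{\min}\le\kappa\le\kappa_{\max}}|G(\kappa)| .
\]
Since $\E|\xi|^2=\E\Tr Q\le p$, \eqref{small} lets us choose $\delta$, depending only on $p$, so that $\E\rho\le2$.

The inequality $v/(1+v)\le v^{1/2}/2$ gives $\int_0^1g_\kappa\le\kappa^{1/2}$ and $\int_0^1(1-g_\kappa)\le\kappa^{-1/2}$.
Hence $a_{\kappa_{\min}}(Q)\le1$, and $\Tr Q\le a_\kappa(Q)+1$ for $\kappa\ge\kappa_{\max}$.
For $\kappa<\kappa_{\min}$, it follows that $b_\kappa(\xi,Q)\le b_{\kappa_{\min}}(\xi,Q)\le\rho+1$.
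For $\kappa>\kappa_{\max}$, it follows that $b_\kappa(\xi,Q)\le|\xi|^2\le a_\kappa(Q)+\rho+1$.
Using $Q\preceq W$ and \eqref{Kchar}, we conclude that, for all $\kappa>0$,
\begin{equation}\label{dom}
b_\kappa(\xi,Q)\le a_\kappa(Q)+\rho+1\le a_\kappa(W)+\rho+1\le b_\kappa(y,W)+\rho+1 .
\end{equation}

\emph{Step 3: the rotation.}
Obtain $y'$ from $y$ by increasing the square of the first coordinate by $\rho+1$, without changing its sign.
Then $|y'-y|^2\le\rho+1$ and $|y'|^2=\Tr W+\rho+1$.
By \eqref{stage1},
\[
0\le|y'|^2-|\xi|^2\le k+2+2\rho .
\]
Put $\xi'=\xi+(|y'|^2-|\xi|^2)^{1/2}u_1$, so that $|\xi'|=|y'|$.
Since $g_\kappa(0)=0$ and $g_\kappa(1)=1$, \eqref{dom} becomes
\[
b_\kappa(\xi',Q)\le b_\kappa(y',W)\qquad\text{for all }\kappa>0 .
\]

We verify Theorem \ref{thm-mat}(c) for $(Q,\xi')$ and $(W,y')$.
If $0<T<1$, then $N_Q(T)\le N_D(T)=N_W(T)-1$.
If $T\notin[0,1]$, the two counts are equal.
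In that case, take $t=-1/T>-1$ in \eqref{resolvent} to get $(T-\lambda)^{-1}=-t+t^2g_\kappa(\lambda)/\kappa$.
The last display and $|\xi'|=|y'|$ then give the required resolvent inequality.
Hence there is an orthogonal $O$ with
\[
Oy'=\xi'\qquad\text{and}\qquad Q\preceq OWO^\top .
\]
A Borel set with compact sections in a product of Polish spaces has a Borel selection on its projection \citep[Theorem 18.18]{K95}.
We may therefore take $O$ to be a Borel function of $(Q,\xi',W,y')$.

\emph{Step 4: the second stage.}
On $[1,2]$, let $dM_s=(OWO^\top-Q)^{1/2}d\bB_s$.
Then $\qv M_2=OWO^\top$, and
\begin{align*}
\E|M_2-Oy|^2&=\E\Tr(W-Q)+\E|\xi-\xi'+O(y'-y)|^2\\
&\le k+1+2\E(k+2+2\rho)+2\E(\rho+1)\le3k+19 .
\end{align*}
This is at most $C\log^2(2p)$.
Finally, map $[0,1]$ onto $[0,2]$ by a deterministic, strictly increasing, continuously differentiable time change whose derivative vanishes at the ends of both stages.
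This makes the integrand continuous.
\end{proof}

The coefficients and the selection above are Borel in $(y,W)$, and the diagonalizing rotation can also be chosen in a Borel way.
The construction therefore applies, conditionally, to a random pair $(y,W)$ that is independent of the driving Brownian motion.

\begin{proof}[Proof of Corollary \ref{cor-quad}]
Every martingale in the supremum has $\E|M_1|^2=\Tr W\le Lp$, and $\E|M_1|^4\le CL^2p^2$ by the Burkholder--Davis--Gundy inequality.
With Theorem \ref{thm-nec}(b), this gives $\E\,d(M_1,\qv M_1)^2=o(p)$ uniformly.
For a symmetric $F$ with $\|F\|_2\le1$, we have $|x^\top Fx-y^\top Fy|\le|x-y|(|x|+|y|)$.
Apply this to $M_1$ and a nearest point of $\KK(\qv M_1)$, and use the Cauchy--Schwarz inequality, to get the upper bound.
For the lower bound, apply it to $M_1$ and $Oy$ from Theorem \ref{thm-suf}, where $y$ is a maximizer.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

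\begin{proof}[Proof of Theorem \ref{thm-main}]
The set $\{(y,W):y\in\KK(W)\}$ is closed, and $|y|^2=\Tr W$ on it.
So $d$ is lower semicontinuous, and the selection theorem used above gives a Borel choice of a nearest point.
The function $d(\cdot,W)$ is $1$-Lipschitz.
Also, $d(z,W)^2/p\le2|z|^2/p+2\|W\|_2$, so these variables are uniformly integrable.

First consider (a).
In any embedding, $H_n$ is $\FF_{n-1}$-measurable.
Thus
\[
M_s=H_n^{-1/2}\{X(n-1+\tau s)-X(n-1)\},\qquad 0\le s\le1,
\]
is a continuous local martingale with $\qv M_1=W_n$ and $\E|M_1-z_n|^2=pe_n^2$.
Let $\Omega_0$ be the event that $\|W_n\|_2\le L$ and $d(M_1,W_n)^2\le\epsilon Lp$.
Minkowski's inequality gives
\[
\Delta_p\le e_n+(\epsilon L)^{1/2}+\big\{p^{-1}\E\big[d(z_n,W_n)^2\one_{\Omega_0^c}\big]\big\}^{1/2}.
\]
By Theorem \ref{thm-nec}(b), $\Pr(\Omega_0^c)\le\E\|W\|_2/L+C_\epsilon e^{-c_\epsilon p}$.
Choose $L$ large, then $\epsilon$ small, and then $p$ large.
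By uniform integrability, the last two terms become arbitrarily small, uniformly over $n$ and over embeddings.

Next consider (b).
Use the augmented filtration generated by $Y_0$ and an independent $p$-dimensional Brownian motion $\bB$, and construct the days one after another.
During the first third of session $n$, put $\sigma=0$.
As a Borel function of the Brownian increment over that period, generate a copy $(\tilde z,\tilde W)$ of the innovation and an independent Haar orthogonal matrix $U$.
Let $y$ be a point of $\KK(\tilde W)$ nearest to $\tilde z$.
During the rest of the session, run the martingale $M$ of Theorem \ref{thm-suf} for $(y,\tilde W)$, with time rescaled, and let $dX=H_n^{1/2}U\,dM$.
Define
\[
z_n=UO\tilde z,\qquad W_n=UO\tilde WO^\top U^\top,
\]
and define $x_n$ and $\Gamma_n$ by \eqref{model}.

The matrix $U$ is independent of $(\tilde z,\tilde W,M,O)$.
So $UO$ is Haar distributed and independent of $(\tilde z,\tilde W)$.
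By Assumption \ref{ass}(b), $(z_n,W_n)$ has the innovation law.
It is independent of $\FF_{n-1}$, since it depends only on the Brownian increments of the session.
The integrated volatility of $X$ over the session is $\Gamma_n$, and
\[
H_n^{-1/2}(\hat x_n-x_n)=U(M_1-O\tilde z).
\]
The norm of this vector is at most $|M_1-Oy|+d(\tilde z,\tilde W)$, which gives the bound on $e_n$.
The vector is spherically symmetric and independent of $\FF_{n-1}$.
Its second moment matrix is therefore $e_n^2I$, which gives \eqref{portfolio}.

For the night, we follow \citet{B83}.
Generate $r_n$, with its prescribed conditional law, as a Borel function of $Y_0,\ldots,Y_{n-1},x_n,\Gamma_n$ and $\bB_n-\bB_{n-1+\tau}$.
Put $S=1+\{\E(|r_n|^2\mid\FF_{n-1+\tau})\}^{1/2}$.
Then $r_n/S$ is square-integrable and has conditional mean zero.
By the martingale representation theorem, it is a stochastic integral over $[n-1+\tau,n]$.
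Multiplying the integrand by $S$ defines $\sigma^\top$ on this interval and completes day $n$.

Finally consider (c).
Parts (a) and (b) give $\EE_p-\Delta_p\to0$.
By uniform integrability, $\Delta_p\to0$ if and only if $d(z,W)^2/p\to0$ in probability.
Suppose that the latter holds, and let $y$ be a point of $\KK(W)$ nearest to $z$.
On $\{1+t\|W\|_2\ge\eta\}$,
\[
\Psi_t(z,W)\ge\Psi_t(y,W)-|t|\max(1,\eta^{-1})\,|z-y|\,(|z|+|y|)\ge-o_p(p),
\]
which gives \eqref{crit}.
Conversely, suppose that \eqref{crit} holds.
Apply Lemma \ref{lem-stab} to $(L^{-1/2}z,L^{-1}W)$, noting that $\Psi_t(L^{-1/2}z,L^{-1}W)=\Psi_{t/L}(z,W)$.
It yields
\[
\Pr\{d(z,W)^2>\epsilon Lp,\ \|W\|_2\le L\}\to0\qquad\text{for all }\epsilon,L>0 .
\]
Since $\|W\|_2$ is tight, $d(z,W)^2/p\to0$ in probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm-wish}}

\begin{proof}[Proof of Theorem \ref{thm-wish}]
We use the following standard facts \citep{BS10,DS01}.
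The empirical spectral law of $W$ converges in probability to the Marchenko--Pastur law $\mu_c$, which has mean $1$ and second moment $1+c$, and has no atom at zero when $c\le1$.
The norm $\|W\|_2$ converges in probability to $\ell=(1+\sqrt c)^2$ and has a bounded second moment.
For $T\notin[0,\ell]$, the transform $m=\int(T-\lambda)^{-1}d\mu_c$ satisfies $T=m^{-1}+(1-cm)^{-1}$.

In particular, Assumption \ref{ass} holds.
Fix $t>-1/\ell$.
Given $W$, the variable $z^\top(I+tW)^{-1}z$ has mean $\Tr(I+tW)^{-1}$ and variance $O_p(p)$.
Hence $p^{-1}\Psi_t(z,W)$ converges in probability to
\[
\psi(t)=\int\Big\{\log(1+t\lambda)-\frac{t}{1+t\lambda}\Big\}\,d\mu_c(\lambda).
\]
For $t\le-1/\ell$, the event $\{1+t\|W\|_2\ge\eta\}$ has vanishing probability.
By Theorem \ref{thm-main}(c), $\EE_p\to0$ if $\psi\ge0$ on $(-1/\ell,\infty)$.
Call such a value of $c$ admissible.
If $c$ is not admissible, then \eqref{crit} fails along every subsequence, and $\liminf\EE_p>0$.

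Since $\psi(t)=(1-c)t^2/2+O(t^3)$, no $c>1$ is admissible.
Let $c\le1$, and put $u=\int(1+t\lambda)^{-1}d\mu_c-1$.
This is a decreasing function of $t$.
It is positive for $t<0$ and maps $(0,\infty)$ onto $(-1,0)$.
The equation for $m$, at $T=-1/t$, becomes
\[
t=-\frac{u}{(1+u)(1+cu)} .
\]
The derivative of $\int\log(1+t\lambda)\,d\mu_c$ with respect to $t$ is $-u/t$.
Integrating in the variable $u$, we find that $\psi(t)=\chi_c(u)$, where
\begin{align}
\chi_c(u)&=u-\log(1+u)-\frac1c\log(1+cu)+\frac{u}{1+cu}\label{chi1}\\
&=\int_0^u\frac{v\,(1-c+cv+c^2v^2)}{(1+v)(1+cv)^2}\,dv .\label{chi2}
\end{align}
This is positive for $u>0$.
For $0<w<1$,
\begin{equation}\label{chi3}
\chi_c(-w)=\int_0^wv\,\Big\{\frac1{1-v}-\frac{c}{(1-cv)^2}\Big\}\,dv
\end{equation}
is strictly decreasing in $c$.

Let $c=c(a)$ with $1/2<a<1$; these values increase with $a$ and fill $(3/4,1)$.
The quadratic in \eqref{chi2} factors as $(cv+a)(cv+1-a)$, and $c-a=(1-a)^2>0$.
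Thus $w\mapsto\chi_c(-w)$ starts at zero, increases up to $(1-a)/c$, decreases up to $a/c<1$, and then increases again.
By \eqref{chi1}, its value at $a/c$ is $\Lambda(a)$.
So $c(a)$ is admissible if and only if $\Lambda(a)\ge0$.

Direct evaluation gives $\Lambda(0.6)>6\times10^{-4}$ and $\Lambda(0.602)<-5\times10^{-4}$.
Hence $\Lambda$ has a zero $a_*$ between these points, and $0.7600<c_*<0.7605$.
The function $\chi_{c_*}$ is nonnegative on $(-1,0)$ and vanishes at $-a_*/c_*$.
By the strict monotonicity in \eqref{chi3}, $\chi_c$ is positive on $(-1,0)$ for $c<c_*$, and is negative at $-a_*/c_*$ for $c_*<c\le1$.
Therefore the zero of $\Lambda$ is unique, and the admissible values are exactly $0<c\le c_*$.
\end{proof}

\end{document}
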